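\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\def\R{{\mathbb{R}}}
\def\S{{\mathcal{S}}}
\def\P{{\mathcal{P}}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\widehat{x}}

\title{Compressive Sensing Using GAN Priors and Inexact Projections:\\ The Exact Price of Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for projected gradient descent (PGD) with a generative prior assume a nearly exact projection onto the range of the generator. Implementations find only a local minimum of the projection loss. We determine how many measurements such an inner solver requires. Suppose that it comes within a factor $c>1$ of the optimal distance, and has no spurious outputs within distance $\tau$ of the true signal. A signal in $\R^n$ measured on its own can then require $(1-c^{-2})n$ measurements, however small the noise. We show that measuring a batch jointly removes this barrier, and we find the exact limit. At high signal-to-noise ratio (SNR), the number $m$ of measurements per signal obeys
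\[
\tfrac m2\log(1+\mathrm{SNR})=n\left(\log c+(1-c^{-2})\log\tfrac1\tau\right),
\]
up to a factor $1\pm\eps$ and the usual statistical term. A block form of PGD attains this limit for every generator. No scheme that makes subexponentially many calls to the solver and the generator does better in the worst case, even with adaptive measurements. Without noise, we also obtain an oracle-free decoder that uses $k+1$ measurements per signal for any leaky-ReLU generator with $k$ inputs and injective layers.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In compressive sensing one observes
\begin{equation}
y=Ax^*+e,
\end{equation}
where $A$ has fewer rows than columns and $e$ is noise, and seeks the signal $x^*\in\R^n$. A generative prior places $x^*$ in the range $\S$ of a network $G$ with $k\ll n$ inputs, such as the generator of a GAN. About $k$ measurements, up to depth and logarithmic factors, then determine the signal~\cite{bora}.

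To compute it, Shah and Hegde~\cite{shah} proposed the iteration
\begin{equation}\label{eq:pgd}
x\leftarrow\P\big(x+\eta A^T(y-Ax)\big).
\end{equation}
In their proof, $\P(w)$ is a nearest point of $\S$. In their experiments, it is the result of gradient descent on $z\mapsto\|w-G(z)\|$, which may be only a local minimum. The distinction cannot be avoided in general, since exact projection is NP-hard~\cite{lei}.

The distinction also matters quantitatively. For a Gaussian matrix with $m$ rows, the point passed to $\P$ is about $\sqrt{n/m}$ times farther from $x^*$ than the current iterate. A relative error of order $m/n$ in the projection can therefore undo a whole step. This leaves two questions. Can a solver that is only within a constant factor of optimal support recovery at small sampling rates? If so, what does its inexactness cost?

\subsection{Our Contributions}
We answer both questions when a batch of signals, such as video frames or image tiles, may be measured jointly. We describe the solver by its approximation factor $c>1$ and by the radius $\tau<1$ of a basin around each true signal. Signals have norm at most one and the SNR is $\sigma^{-2}$. With natural logarithms, put
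\begin{equation}\label{eq:R}
\theta=1-\frac1{c^2},\qquad
\Psi(v)=\log c^2+\theta\log\frac v{\tau^2},\qquad
R(\sigma)=\max_{\tau^2\le v\le1}\frac{\Psi(v)}{\log(1+v/\sigma^2)}.
\end{equation}

Our main result is that $R(\sigma)$ is the optimal sampling rate. Theorem~\ref{thm:up} recovers the batch from $(1+\eps)nR(\sigma)+O(\omega^2)$ measurements per signal, where $\omega^2$ is the usual statistical dimension of the prior. Theorem~\ref{thm:low} shows that $(1-\eps)nR(\sigma)$ do not suffice for any black-box decoder and any linear measurements. Both bounds are uniform as $\sigma\to0$, so they match for all $m\gg\omega^2$, including $m\ll n$. When $R(\sigma)\le\theta$, the maximum in \eqref{eq:R} is at $v=1$, which gives the formula in the abstract.

Measuring signals separately requires rate $\theta$ at every noise level, whereas $R(\sigma)\to0$. For example, with $c=1.1$, $\tau=0.1$ and an SNR of 60\,dB, these rates are $0.174$ and $0.072$.

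The reason for the gain is that inexactness hurts only over a bounded range of scales. A signal far below the interference level contributes little error. A signal far above that level is already in its basin. We arrange the batch so that only a few signals are between these regimes at any time.

Section~\ref{sec:models} treats the noiseless limit. There, any matrix satisfying the set-restricted eigenvalue condition (S-REC), with any constant, works in \eqref{eq:pgd} once the batch shares $n$ extra measurements.

Our results require control of the measurement operator. The lower bound concerns decoders that evaluate the generator and its derivatives but do not inspect its weights. We do not optimize constants or batch sizes.

\subsection{Related Work}
Guarantees for general signal models mostly follow one of two approaches. The first assumes a projection that is exact or has small additive error~\cite{blumensath,oymak,shah}. Golbabaee and Davies~\cite{golbabaee} allow a relative error, and theirs is the closest earlier analysis. For Gaussian matrices their condition requires $m\gtrsim(c^2-1)n$. They show by example that PGD needs a restriction of this kind, and note that avoiding it would be desirable. Hegde, Indyk and Schmidt~\cite{his} avoid it for structured sparsity by assuming a second, ``head'' approximation oracle. We assume no second oracle.

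The second approach analyzes descent in the latent space for networks with random weights~\cite{hand,drz}. Lei et al.~\cite{lei} invert expansive networks one layer at a time, an idea we use in Corollary~\ref{cor}.

Our tools come from communication theory: superposition~\cite{cover}, iterative interference cancellation~\cite{boutros}, the determinant identity behind successive decoding~\cite{varanasi}, and spatial coupling~\cite{kudekar}. Coupling lets message passing with Bayes-optimal denoisers attain information-theoretic limits~\cite{krzakala,djm,rush}, and Lemma~\ref{lem:sat} adapts the shift argument from that literature~\cite{yedla}. Joint measurement of frames is also used in snapshot imaging~\cite{jalali}. In our setting the signals are arbitrary and the solver may be discontinuous and adversarial. The limit $R(\sigma)$ is computational, and it persists even when $\omega^2=O(\log n)$.

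\section{Algorithm and Main Results}

\subsection{Setup}
Let $\S$ be a compact subset of the unit ball of $\R^n$. Vector norms are Euclidean, and unmarked matrix norms are spectral. For a batch $x_1,\dots,x_J\in\S$ we observe
\[
y=\sum_{j=1}^JA_jx_j+e,\qquad e\sim N(0,\tfrac{\sigma^2}nI).
\]
The operator $A=[A_1\cdots A_J]$ \emph{uses $m$ measurements per signal} if it has at most $Jm$ rows and $\|A\|_F^2\le Jm$.

Let $\Omega$ be the closure of the set of unit vectors $(x-x')/\|x-x'\|$ with $x\neq x'$ in $\S\cup\{0\}$. For a standard Gaussian vector $g$, define
\[
\omega=\mathbb E\sup_{u\in\Omega}\ip gu+\sqrt{\log n}.
\]
Throughout, $a=c^2-1$, and $C$ denotes constants that may change from line to line. Direct integration gives
\begin{equation}\label{eq:psi}
\Psi(v)=\int_0^v\frac{dv'}{v'+\max(v',\tau^2)/a}\qquad(\tau^2\le v\le1).
\end{equation}
In particular, $R(\sigma)<1$ whenever $a\sigma^2<\tau^2$.

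\subsection{Algorithm}
Let $F\in\R^{M\times J}$ have orthonormal rows, and call its columns $f_j$. Let $U_1,\dots,U_J$ be independent Haar orthogonal $n\times n$ matrices. Our basic measurements are the entries of
\begin{equation}\label{eq:Y}
Y=\sum_jU_jx_jf_j^T+N\in\R^{n\times M},
\end{equation}
where $N$ is the noise. This operator has $Mn$ rows of unit norm.

The decoder maintains estimates $\hx_j$ and nominal squared errors $v_j$. The interference level for signal $j$ is
\begin{equation}\label{eq:r}
r_j(v)=\min_{\ip{f_j}g=1}\Big(\sigma^2\|g\|^2+\sum_{i\ne j}v_i\ip{f_i}g^2\Big).
\end{equation}
It is nondecreasing in $\sigma$ and in each $v_i$.

\begin{definition}
A \emph{schedule} for $F$ at level $\sigma$ is a finite path in $(\{0\}\cup[\tau^2,1])^J$ from the all-ones vector to zero. Each step lowers one coordinate $j$ of the current state $v$ to a value $v_j'$ such that $a\,r_j(v)<\max(v_j',\tau^2)$.
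\end{definition}

A schedule does not depend on $n$, the prior or the signals. Algorithm~\ref{alg} performs one gradient update and one projection for each of its steps.

\begin{algorithm}[h]
\caption{\textsc{Batch-PGD}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $Y$, $F$, $(U_j)$, a schedule, $\P$. \textbf{Output:} $(\hx_j)$
\State $\hx_j\gets0$ for all $j$
\For{each step of the schedule, with state $v$ and coordinate $j$}
\State $g\gets$ the minimizer in \eqref{eq:r}
\State $w\gets\hx_j+U_j^T\big(Y-\sum_iU_i\hx_if_i^T\big)g$
\State $\hx_j\gets\P(w)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Gradient Descent Update}
Put $\Sigma=\sigma^2I+\sum_iv_if_if_i^T$. The minimizer in \eqref{eq:r} is $g=\Sigma^{-1}f_j/\ip{f_j}{\Sigma^{-1}f_j}$. Thus line 5 is a gradient step in $\hx_j$, with exact line search, on the whitened loss
\[
\Big\|\Big(Y-\sum_iU_i\hx_if_i^T\Big)\Sigma^{-1/2}\Big\|_F^2 .
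\]

\subsection{Projection Step}
\begin{definition}\label{def:proj}
A \emph{$c$-projector} is a map $\P:\R^n\to\S$ with $\|w-\P(w)\|\le c\|w-x\|$ for all $w\in\R^n$ and $x\in\S$.

A signal $x\in\S$ has a \emph{$\tau$-basin} if, whenever $d=\|\P(w)-x\|$ lies in $(0,\tau)$, some $u\in\Omega$ satisfies $\ip{w-\P(w)}u\le0$ and makes an angle at most $d/\tau$ with $x-\P(w)$.
\end{definition}

In words, an output near $x$ is stationary in a direction that points roughly at $x$. Section~\ref{sec:models} verifies this for local minimizers of ReLU and smooth generators.

\begin{lemma}\label{lem:proj}
Let $x$ have a $\tau$-basin for the $c$-projector $\P$. Let $w=x+\xi$, where $|\ip\xi u|\le\beta$ for all $u\in\Omega$. Then $d=\|\P(w)-x\|$ satisfies
\[
d\le(1+c)\|\xi\|,\qquad d\le\sqrt a\,\|\xi\|+2\beta .
\]
If $d<\tau$, then $d\cos(d/\tau)\le\beta$, and hence $d\le2\beta$.
\end{lemma}
\begin{proof}
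The first bound is the triangle inequality. The second follows from
\[
\|\xi\|^2+d^2-2\beta d\le\|w-\P(w)\|^2\le c^2\|\xi\|^2.
\]
If $0<d<\tau$, the direction in Definition~\ref{def:proj} gives
\[
d\cos(d/\tau)\le\ip{x-\P(w)}u\le\ip{x-w}u\le\beta.\qedhere
\]
\end{proof}

\subsection{Analysis}
\begin{theorem}\label{thm:up}
Fix $c>1$ and $\tau,\eps\in(0,1)$. There is $C=C(c,\tau,\eps)$ such that the following holds whenever
\[
0<\sigma^2\le(1-\eps)\tau^2/a,\qquad(1+\eps)\,nR(\sigma)+C\omega^2\le m\le n .
\]
For some $J\le Cn/m$, there are a random nonadaptive operator using $m$ measurements per signal and a decoder making at most $C\log(2+n/\sigma)$ projections per signal. With probability at least $1-C/n$, the decoder achieves
\[
\max_j\|\hx_j-x_j\|\le C\sigma\omega/\sqrt m
\]
simultaneously for all $c$-projectors and all batches of signals with $\tau$-basins. The operator does not depend on $\S$, and the decoder uses $\S$ only through $\P$.
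\end{theorem}

We first show that a schedule suffices for recovery, and then construct schedules at every rate above $R(\sigma)$. We use standard Gaussian estimates from~\cite{vershynin}: concentration, Chevet's inequality, the Hanson--Wright inequality and the matrix deviation inequality.

\begin{lemma}\label{lem:dec}
Fix $F$ and a schedule at level $\sigma$. There are $\zeta_0,C>0$, independent of $n$ and $\S$, with the following property. Suppose that the signals in \eqref{eq:Y} have $\tau$-basins and that, for some $\zeta\le\zeta_0$,
\begin{equation}\label{eq:inc}
|\ip{U_iu}{U_ju'}|\le\zeta,\qquad|\ip{U_ju}{Ng}|\le\zeta\|g\|,\qquad\|N\|\le\sigma+\zeta
\end{equation}
for all $j$, all $i\ne j$, all $u,u'\in\Omega$ and all $g\in\R^M$. Then Algorithm~\ref{alg} returns estimates with $\|\hx_j-x_j\|\le C\zeta$.
\end{lemma}
\begin{proof}
We show by induction along the schedule that $\|\hx_i-x_i\|\le\sqrt{v_i}+C\zeta$ for all $i$. This holds initially. At a step that updates $j$, we have $w=x_j+\xi$ with
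\[
U_j\xi=\sum_{i\ne j}\ip{f_i}g\,U_i(x_i-\hx_i)+Ng .
\]
Each $x_i-\hx_i$ is a multiple of a vector in $\Omega$ and has norm at most $2$. By \eqref{eq:inc}, $\|\xi\|^2\le r_j(v)+C\zeta$, and $|\ip\xi u|\le C\zeta$ on $\Omega$.

The inequality defining a schedule is strict. For small $\zeta$, Lemma~\ref{lem:proj} therefore makes the new squared error less than $\max(v_j',\tau^2)$. This completes the step if $v_j'>0$. If $v_j'=0$, the error is less than $\tau$, so the same lemma bounds it by $C\zeta$. There are finitely many steps, so the constants can be chosen uniformly.
\end{proof}

The next lemma concerns a chain of $P$ positions, coupled over windows of length $W$. For $1\le p\le P$ and $1\le b\le P+W-1$, consider
\begin{equation}\label{eq:mf}
t_b=\frac{\delta'}{\rho+\frac1W\sum_{i=0}^{W-1}\phi_{b-i}},\qquad
s_p=\frac1W\sum_{i=0}^{W-1}t_{p+i},\qquad
\frac1{\phi_p}=s_p+\frac1{v_p+\sigma^2},
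\end{equation}
with $\phi_p=0$ outside $1\le p\le P$.

\begin{lemma}\label{lem:sat}
Let $0<a\sigma^2<\tau^2$ and $R(\sigma)<\delta'<1$. There are $W$ and $\rho>0$ such that the following holds for every $P$. If $v\in(\{0\}\cup[\tau^2,1])^P$ is nonzero, then every positive solution of \eqref{eq:mf} has a position $p$ with $a(\sigma^2+1/s_p)<v_p$.
\end{lemma}
\begin{proof}
Write $R=R(\sigma)$ and choose $\delta_1\in(R,\delta')$. Set
\[
\phi^\circ=(1-\delta_1)\sigma^2,\qquad s^\circ=\delta_1/\phi^\circ,\qquad\rho=\phi^\circ(\delta'/\delta_1-1).
\]
Take $W$ so large that
\begin{equation}\label{eq:W}
\delta_1\Big(1-\frac{1+\sigma^2}{W\phi^\circ}\Big)>R .
\end{equation}
Define $s_\tau$ by $a(\sigma^2+1/s_\tau)=\tau^2$, and put
\[
\nu(s)=\begin{cases}\min\{1,a(\sigma^2+1/s)\},&0<s\le s_\tau,\\0,&s>s_\tau,\end{cases}
\qquad\frac1{\Phi(s)}=s+\frac1{\nu(s)+\sigma^2}.
\]
The function $\Phi$ is decreasing and left-continuous, and its only jump is at $s_\tau$. Concavity of the logarithm gives
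\[
\delta_1>R\ge\frac{\log(1+a)}{\log(1+\tau^2/\sigma^2)}\ge\frac{a\sigma^2}{\tau^2}.
\]
Since $\sigma^2+1/s^\circ=\sigma^2/\delta_1$, it follows that $s^\circ>s_\tau$ and $\Phi(s^\circ)=\phi^\circ$.

Suppose the conclusion fails. Then $v_p\le\nu(s_p)$, and hence $\phi_p\le\Phi(s_p)$, at every position. Moreover $s_p\le s_\tau$ at some position, because $v\ne0$.

\emph{A monotone comparison profile.} For a sequence $(\psi_p)_{p\in\mathbb Z}$, define
\[
\lambda_b=\frac1W\sum_{i=0}^{W-1}\psi_{b-i},\qquad\bar s_p=\frac1W\sum_{i=0}^{W-1}\frac{\delta_1}{\lambda_{p+i}} .
\]
Keep $\psi_p=\phi^\circ$ for $p\le0$. For $p\ge1$, start from $\psi_p=1+\sigma^2$ and repeatedly apply the simultaneous update $\psi_p\leftarrow\Phi(\bar s_p)$. The update preserves order. Thus the iterates decrease, stay at least $\phi^\circ$, and are nondecreasing in $p$.

They also dominate $\phi$. Indeed, $\delta'/(\rho+\lambda)\ge\delta_1/\lambda$ for $\lambda\ge\phi^\circ$. So $\phi\le\psi$ implies $s_p\ge\bar s_p$, and then $\phi_p\le\Phi(\bar s_p)$.

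From now on let $\psi$ be the limit. Left-continuity gives $\psi_p=\Phi(\bar s_p)$ for $p\ge1$. Also $\bar s_p\le s_\tau$ for some $p$, and hence for all larger $p$. As $p\to\infty$, we obtain $\psi_p\uparrow\phi_*$ and $\bar s_p\downarrow s_*$, where
\[
s_*\phi_*=\delta_1,\qquad\phi_*=\Phi(s_*),\qquad v_*:=\nu(s_*)\in[\tau^2,1].
\]
These relations give $\phi_*=(1-\delta_1)(v_*+\sigma^2)$, so $\phi_*/\phi^\circ=1+v_*/\sigma^2$.

\emph{Two estimates of one sum.} Rearranging nonnegative terms shows that
\[
Z:=\sum_p\bar s_p(\psi_p-\psi_{p-1})=\delta_1\sum_b\frac{\lambda_b-\lambda_{b-1}}{\lambda_b}.
\]
Each term in the last sum is at least $(\lambda_{b-1}/\lambda_b)\log(\lambda_b/\lambda_{b-1})$. Also $\lambda_b-\lambda_{b-1}\le(1+\sigma^2)/W$. Telescoping and using \eqref{eq:W} yields
\begin{equation}\label{eq:Z}
Z>R\log(1+v_*/\sigma^2).
\end{equation}

For an upper bound, follow the graph $\phi=\Phi(s)$ from $(s^\circ,\phi^\circ)$ to $(s_*,\phi_*)$, with the jump filled in. On this curve $s$ is a nonincreasing function of $\phi$, so $Z\le\int s\,d\phi$. Define $v$ along the curve by $1/\phi=s+1/(v+\sigma^2)$, and put $\ell=s\phi$. Then $\phi=(1-\ell)(v+\sigma^2)$, and
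\[
s\,d\phi=\frac{dv}{v+\sigma^2+1/s}-\frac{\ell\,d\ell}{1-\ell}.
\]
The second term integrates to zero, because $\ell=\delta_1$ at both ends. The variable $v$ rises from $0$ to $v_*$. Wherever it changes, $\sigma^2+1/s=\max(v,\tau^2)/a$. By \eqref{eq:psi}, $Z\le\Psi(v_*)$. Together with \eqref{eq:Z}, this contradicts the definition of $R$.
\end{proof}

\begin{lemma}\label{lem:design}
If $0<a\sigma^2<\tau^2$ and $\delta>R(\sigma)$, then some $F\in\R^{M\times J}$ with orthonormal rows and $M\le\delta J$ has a schedule at level $\sigma$.
\end{lemma}
\begin{proof}
Choose a rational $\delta'$ strictly between $R(\sigma)$ and $\min(\delta,1)$. Take $W,\rho$ from Lemma~\ref{lem:sat}, and take $P$ with $\delta'(P+W-1)\le\delta P$.

Regard $s$ and $\phi$ as functions of $(v,t)$. The nonzero states $v$ form a compact set. Solutions $t$ of \eqref{eq:mf}, and sufficiently accurate approximate solutions, lie in a compact subset of the positive orthant. Hence there is $\Delta>0$ such that
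\begin{equation}\label{eq:gap}
\max_p\,[v_p-a(\sigma^2+1/s_p)]\ge2\Delta
\end{equation}
whenever $v\ne0$ and the equations for $t$ hold within $\Delta$. Fix a finite grid $\mathcal G\subset[\tau^2,1]$ that contains both endpoints and has spacing less than $\Delta$.

Let $H$ have $P$ groups of $K$ columns $h_j$, and $P+W-1$ groups of $\delta'K$ rows. Its block $(b,p)$ has independent $N(0,1/(WK))$ entries if $0\le b-p<W$, and is zero otherwise. Let the rows of $F$ be an orthonormal basis of the row space of $H$. Then $J=PK$ and $M\le\delta J$.

Consider a state that equals $v_p\in\mathcal G\cup\{0\}$ throughout each group $p$. Write $u_j=v_p+\sigma^2$ for $j$ in group $p$, and put
\[
T=\rho I+\sum_ju_jh_jh_j^T,\qquad T_j=T-u_jh_jh_j^T.
\]
Since $\|g\|^2=\sum_i\ip{f_i}g^2$, the value $r_j(v)-\sigma^2$ is the minimum of $\sum_{i\ne j}u_i\alpha_i^2$ over vectors $\alpha$ in the row space with $\alpha_j=1$. Writing $\alpha=H^Tg$ gives
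\begin{equation}\label{eq:rT}
r_j(v)\le\sigma^2+\min_{\ip{h_j}g=1}g^TT_jg=\sigma^2+\frac1{h_j^TT_j^{-1}h_j}.
\end{equation}

Let $\Pi_b$ be the coordinate projection onto row group $b$, and set $t_b=K^{-1}\tr(\Pi_bT^{-1})$. The matrix $T_j^{-1}$ is independent of $h_j$ and has norm at most $1/\rho$. The difference $T_j^{-1}-T^{-1}$ has rank one and norm at most $1/\rho$. Apply Hanson--Wright and a union bound over $j$. With probability tending to one as $K\to\infty$,
\[
h_j^T\Pi_bT_j^{-1}h_j=t_b/W+o(1)
\]
uniformly for $j$ in group $p$ and $0\le b-p<W$. Summing over $b$ gives $h_j^TT_j^{-1}h_j=s_p+o(1)$. By the Sherman--Morrison formula,
\[
\delta'=\frac{\tr(\Pi_bT^{-1}T)}K
=\rho t_b+\frac1K\sum_j\frac{u_j\,h_j^T\Pi_bT_j^{-1}h_j}{1+u_j\,h_j^TT_j^{-1}h_j}
=t_b\Big(\rho+\frac1W\sum_{i=0}^{W-1}\phi_{b-i}\Big)+o(1).
\]
Thus \eqref{eq:mf} holds up to $o(1)$.

The number of grid states does not depend on $K$, so we may fix one large $K$ and one $H$ that serve all of them. By \eqref{eq:gap} and \eqref{eq:rT}, each nonzero grid state has a group $p$ all of whose members satisfy $a\,r_j(v)\le v_p-\Delta$. Lower these coordinates one at a time to the next grid value, or to zero if $v_p=\tau^2$. Monotonicity of $r_j$ makes each step admissible. Repeating this procedure reaches zero.
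\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We begin with an estimate for a Haar matrix $U$, by the comparison argument of~\cite{marcus}. Realize $U$ as the polar factor of a standard Gaussian matrix $\Gamma$. Then $\mathbb E[\Gamma\mid U]=\alpha U$ with $\alpha\ge\sqrt n/C$. By Jensen's inequality, Chevet's inequality and concentration, the $L^p$ norm of $\sup_{u,u'\in\Omega}|\ip u{Uu'}|$ is at most $C(\omega+\sqrt p)/\sqrt n$. Take $p=3\log n$, and apply Markov's inequality and a union bound. For at most $Cn$ independent rotations, with probability at least $1-C/n$,
\begin{equation}\label{eq:haar}
|\ip{U_iu}{U_ju'}|\le C\omega/\sqrt n\qquad(i\ne j,\ u,u'\in\Omega).
\end{equation}
We distinguish two cases, using a small constant $\sigma_*$ that is fixed in the second case.

\emph{Case 1: $\sigma\ge\sigma_*$.} The function $R$ is positive and continuous, and a schedule remains valid when the noise level decreases. By Lemma~\ref{lem:design}, a finite list of matrices therefore contains, for every admissible $\sigma\ge\sigma_*$, one with $M/J\le(1+\eps)R(\sigma)$ and a schedule at some level at least $\sigma$. By \eqref{eq:haar} and the Gaussian estimates, \eqref{eq:inc} holds with $\zeta=C\omega/\sqrt n$. Lemma~\ref{lem:dec} gives the claim, since $C\omega^2\le m\le n$ and $\sigma\ge\sigma_*$.

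\emph{Case 2: $\sigma<\sigma_*$.} We superpose several copies of one design. As $q\to0$, we have $R(2q)\log q^{-2}\to\Psi(1)$. Fix $q\le1/2$ with $4aq^2<\tau^2$ and
\[
R(2q)<\delta_0:=(1+\eps/8)\Psi(1)/\log q^{-2}.
\]
Fix $F\in\R^{M\times J_0}$ with $M\le\delta_0J_0$ and a schedule at level $2q$. Put
\[
m_0=\lfloor\eps m/8\rfloor,\qquad L=\Big\lceil\frac{\delta_0n}{m-m_0}\Big\rceil,\qquad J=LJ_0,\qquad\gamma=\frac{m_0}{2n}.
\]
Arrange the signals in layers $l=0,\dots,L-1$ of size $J_0$, and measure
\[
Y=\frac12\sum_lq^l\sum_jU_{lj}x_{lj}f_j^T+N,\qquad y_{lj}=Bx_{lj}+e_{lj}.
\]
Here $B\in\R^{m_0\times n}$ has independent $N(0,1/(2n))$ entries. We replace $B$ by zero in the exponentially unlikely event that $\|B\|_F^2>m_0$. The operator then uses $m$ measurements per signal.

With probability at least $1-C/n$, we have \eqref{eq:haar}, $\|N\|\le2\sigma$, $\|B\|\le3$, $\|e_{lj}\|\le2\sigma\sqrt\gamma$, and
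\[
|\gamma^{-1}\ip{Bu}{Bu'}-\ip u{u'}|\le\tfrac14,\qquad
\gamma^{-1}|\ip{Bu}{e_{lj}}|\le\sigma':=\frac{C\sigma\omega}{\sqrt m}\le\sigma
\]
for all $u,u'\in\Omega$. The first displayed bound follows by applying matrix deviation to $\Omega+\Omega$ and polarizing.

The measurements $y_{lj}$ serve to refine a good estimate. Put $d_0=\tau\sqrt\gamma/(8(1+c))$. Suppose that $\sigma\le d_0/8$ and that $\hx\in\S$ has error $d=\|\hx-x_{lj}\|\le d_0$. The point $w=\hx+\gamma^{-1}B^T(y_{lj}-B\hx)$ equals $x_{lj}+\xi$, where
\[
\|\xi\|\le\frac{7(d+\sigma)}{\sqrt\gamma}<\frac\tau{1+c},\qquad\sup_{u\in\Omega}|\ip\xi u|\le\frac d4+\sigma'.
\]
By Lemma~\ref{lem:proj}, $\P(w)$ has error at most $d/2+2\sigma'\le d_0$. After $C\log(2+n/\sigma)$ such PGD steps, the error is at most $5\sigma'$.

Now decode the layers in order. Suppose that the layers before $l$ have been refined. Subtract their estimated contribution from $2Y$ and divide by $q^l$. The result has the form \eqref{eq:Y} for layer $l$, with a noise matrix made of two parts.
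\begin{itemize}
\item The measurement noise and the errors of earlier layers have total norm at most $C\sigma q^{-L}$.
\item The later layers contribute $N'=\sum_{i\ge1}q^i\sum_jU_{l+i,j}x_{l+i,j}f_j^T$. By \eqref{eq:haar} and $FF^T=I$, we have $\|N'\|^2\le q^2/(1-q^2)+C\omega/\sqrt n\le(2q)^2$. Also $|\ip{U_{lj}u}{N'g}|\le C\omega\|g\|/\sqrt n$ for $u\in\Omega$.
\end{itemize}
Thus \eqref{eq:inc} holds at level $2q$ with $\zeta=C(\omega/\sqrt n+\sigma q^{-L})$. Lemma~\ref{lem:dec}, followed by refinement, completes layer $l$ provided that $\zeta$ is a sufficiently small multiple of $\sqrt{m/n}$. This requirement also ensures $\sigma\le d_0/8$.

The first term of $\zeta$ is small enough because $m\ge C\omega^2$. For the second, the hypothesis gives $(1+\eps)\Psi(1)n/m\le\log(1+\sigma^{-2})$. Therefore
\[
q^{-2L}\le q^{-2}e^{(1+\eps/2)\Psi(1)n/m}\le q^{-2}(1+\sigma^{-2})^{\frac{1+\eps/2}{1+\eps}}.
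\]
It follows that $\sigma q^{-L}\sqrt{n/m}\to0$ as $\sigma\to0$, uniformly in $m$ and $n$. Choose $\sigma_*$ accordingly.
\end{proof}

\subsection{Lower Bound}
A \emph{black-box scheme} may choose measurement rows, evaluate $G$ and its derivatives, and call the projector, which also returns a latent code. It may interleave these actions adaptively, use randomness, and perform unlimited computation. As in Theorem~\ref{thm:up}, it must work with any projector that meets Definition~\ref{def:proj}.

\begin{theorem}\label{thm:low}
Fix $c>1$ and $\tau,\eps\in(0,1)$. There are $\kappa,C>0$ such that the following holds for all $\sigma>0$, $C\le k\le n$ and $J\le e^{\kappa k}$. There is a random ReLU generator $G:[-1,1]^k\to\R^n$ with one hidden layer, with signals $x_1,\dots,x_J$ in its range, that has this property.

Consider any black-box scheme that uses $m$ measurements per signal and at most $e^{\kappa k}$ calls. Its projection calls can be answered so that, with probability at least $1-e^{-\kappa k}$:
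\begin{enumerate}
\item The range lies in the unit ball, and $\omega^2\le C\log(Jn)$.
\item The answers are local minimizers of $z\mapsto\|w-G(z)\|$. They agree with a $c$-projector for which every $x_j$ has a $\tau$-basin.
\item At most $(1+\eps)Jm/(nR(\sigma))$ estimates satisfy $\|\hx_j-x_j\|\le\tau/c$.
\end{enumerate}
If each row involves only one signal, the count in item 3 is also at most $(1+\eps)Jm/(n\theta)$.
\end{theorem}

\begin{proof}
We hide each signal at the end of a Gaussian walk. The solver discloses the next point of the walk only when the measurements come close to forcing it to do so. A determinant then limits the total number of disclosures.

\emph{The generator.} Fix a small $\alpha>0$, and then a much smaller $\zeta>0$, both depending only on $c,\tau,\eps$. Let $v^*$ attain the maximum in \eqref{eq:R}. Set $v_0=0$ and $v_b=\tau^2(1+\alpha)^b$ for $b\ge1$. Let $D$ be the largest $b\ge1$ with $v_b\le v^*/(1+\alpha)$, or $D=1$ if there is none. Then $D$ is bounded independently of $\sigma$, and
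\[
(1+\alpha)^{-2}v^*\le v_D\le\min\{(1+\alpha)v^*,(1+\alpha)^{-1}\}.
\]
Draw independent increments $\xi_{jb}\sim N(0,(v_b-v_{b-1})I/n)$ for $1\le b\le D$. Put
\[
p_{jb}=\sum_{i>b}\xi_{ji},\qquad p_{jD}=0,\qquad x_j=p_{j0}.
\]
Draw independent uniform keys $z_{jb}\in\{\pm1\}^k$, and define
\[
G(z)=\sum_j\sum_{b=0}^{D-1}\big(2\ip z{z_{jb}}-2k+1\big)_+\,p_{jb}.
\]
A unit vanishes in a neighborhood of $z$ unless the sign vector of $z$ equals its key.

Let $\mathcal E$ be the event that the keys are distinct and every entry of the Gram matrix of the increments is within $\zeta$ of its mean. On $\mathcal E$, the range is the union of the segments $[0,p_{jb}]$ and lies in the unit ball. Its secants lie in at most $(JD)^2$ planes, which gives item 1. Moreover, the origin and every segment other than $[0,x_j]$ have squared distance at least $v_1-C\zeta>\tau^2$ from $x_j$.

\emph{The answers.} Maintain levels $b_j$, initially equal to $D$. The points and keys with $b\ge b_j$ are \emph{disclosed}. For the rows chosen so far, put
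\[
\Sigma=\sigma^2I+\sum_jv_{b_j}A_jA_j^T,\qquad K_j=v_{b_j}A_j^T\Sigma^{-1}A_j,
\]
so that $0\preceq K_j\preceq I$. After each measurement, as long as some $j$ has $b_j>0$ and
\begin{equation}\label{eq:rule}
\tr K_j\ge(1-\alpha)\theta n,
\end{equation}
decrease $b_j$ by one for the first such $j$, and update these matrices.

In an \emph{ideal run}, generator calls are answered using only the disclosed units. A projection call returns a nearest point in the union of $\{0\}$ and the disclosed segments. The code returned for $tp_{jb}$, with $t>0$, is $(1-\frac{1-t}{2k})z_{jb}$, and the code for the origin is $0$. On $\mathcal E$, nearby codes map to the same segment or, respectively, to the origin. These codes are therefore local minimizers.

The actual run uses the true generator. It gives the ideal projection answer if that answer is $c$-approximate, and an exact nearest point otherwise. In both runs, a repeated input receives its earlier answer. Using exact projections at all unqueried inputs extends the actual answers to a $c$-projector. On $\mathcal E$, any output within $\tau$ of $x_j$ is the projection of $w$ onto $[0,x_j]$. Hence $\ip{w-\P(w)}{x_j-\P(w)}\le0$, which proves item 2.

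\emph{The two runs agree.} Condition on the history of the ideal run, including all disclosures and the random seed of the scheme. The hidden keys remain uniform. Thus a generator call meets a hidden unit with probability at most $JD2^{-k}$.

Each row and each disclosure was selected as a function of the preceding history. Consequently, the hidden increments have the same Gaussian posterior as if these selections had been fixed in advance. Consider a projection call at $w$ and an index $j$ with $b_j>0$. Write $v=v_{b_j}$, $p=p_{jb_j}$ and $\chi=x_j-p$. The posterior mean of $\chi$ is
\[
\mu=vA_j^T\Sigma^{-1}\Big(y-\sum_iA_ip_{ib_i}\Big),
\]
and its covariance is $v(I-K_j)/n$. For $b<b_j$, put $h=p_{jb}-p$ and $\lambda=1-v_b/v\in[\frac\alpha{1+\alpha},1]$. The vector $h$ has posterior mean $\lambda\mu$ and covariance at most $I/n$.

Let $\Pi$ project onto the span of $w$ and $p$. Condition \eqref{eq:rule} fails at the time of the call. Hence, except with conditional probability $Ce^{-n/C}$,
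\[
\|\chi-\mu\|^2\ge v-(1-\alpha)\theta v-\zeta,\qquad|\ip{\chi-\mu}\mu|\le\zeta\|\mu\|,\qquad\|\Pi(h-\lambda\mu)\|\le\zeta .
\]
On $\mathcal E$ we also have $\|\chi\|^2\le v+C\zeta$ and $\|h\|^2\ge\lambda v-C\zeta$. Expanding $\|\chi\|^2$ gives $\|\mu\|^2\le(1-\alpha)\theta v+C\zeta$. Thus, for small $\zeta$,
\[
\|\Pi h\|^2\le\lambda^2(1-\alpha)\theta v+C\zeta\le\theta\|h\|^2 .
\]
For $t\in[0,1]$, the vector $u=w-tp$ lies in the range of $\Pi$, so $|\ip uh|\le\sqrt\theta\,\|u\|\|h\|$. Since $1-\theta=c^{-2}$,
\begin{equation}\label{eq:hide}
\|w-tp_{jb}\|=\|u-th\|\ge c^{-1}\max\{\|w-tp\|,\,t\|h\|\}.
\end{equation}
The point $tp$ is available to the ideal projector. Therefore no hidden point improves on the ideal answer by more than a factor $c$.

Apply the same argument at the end of the run, with $w=\hx_j$, $b=0$ and $t=1$. If $b_j>0$, then \eqref{eq:hide} gives $\|\hx_j-x_j\|\ge\|\chi\|/c>\tau/c$.

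Take a union bound over the failure of $\mathcal E$ and over all calls, outputs and indices. For small $\kappa$ and large $k$, with probability at least $1-e^{-\kappa k}$, the runs agree and only signals with $b_j=0$ are recovered within $\tau/c$.

\emph{Counting disclosures.} Replay the disclosures in order, now using the final matrix $A$. Adding rows reduces posterior covariances and so increases each $K_j$. Thus \eqref{eq:rule} still holds at every disclosure.

A disclosure replaces $\Sigma$ by $\Sigma-\lambda v_{b_j}A_jA_j^T$, where $\lambda=\alpha/(1+\alpha)$ if $b_j\ge2$, and $\lambda=1$ if $b_j=1$. By the arithmetic--geometric mean inequality, it multiplies $\det\Sigma$ by
\[
\det(I-\lambda K_j)\le\big(1-\lambda(1-\alpha)\theta\big)^n.
\]
Each signal that reaches level zero therefore reduces $\log\det\Sigma$ by at least
\[
n\Big[(D-1)\frac{\alpha(1-\alpha)\theta}{1+\alpha}-\log\big(1-(1-\alpha)\theta\big)\Big]\ge n\big(\Psi(v^*)-O_{c,\tau}(\alpha)\big).
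\]
On the other hand, $\Sigma\succeq\sigma^2I$ throughout. Since $A$ has at most $Jm$ rows and $\|A\|_F^2\le Jm$, the total reduction is at most
\[
\log\det\Big(I+\frac{v_D}{\sigma^2}AA^T\Big)\le Jm\log\Big(1+\frac{v_D}{\sigma^2}\Big)\le(1+\alpha)Jm\log\Big(1+\frac{v^*}{\sigma^2}\Big).
\]
As $\Psi(v^*)\ge\log c^2>0$, a small enough $\alpha$ gives item 3. Finally, \eqref{eq:rule} implies $\operatorname{rank}A_j\ge(1-\alpha)\theta n$. This gives the last assertion when each row involves only one signal.
\end{proof}

\section{Models and the Noiseless Limit}\label{sec:models}
We first check the basin condition for two types of generator.

A ReLU or leaky-ReLU generator on a cube is affine on each of finitely many closed polytopes. Suppose the solver minimizes its loss over some polytope containing its output, as every local minimizer does. Then $x\in\S$ has a $\tau$-basin whenever $\tau$ is at most the distance from $x$ to every polytope image that does not contain $x$. Indeed, an output closer than $\tau$ is a projection onto a convex set containing $x$, so $u$ can point exactly at $x$. For depth $\ell$ and width at most $n$, the count of linear pieces in~\cite{bora} gives $\omega^2=O(k\ell\log n)$.

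Next, let the range of a smooth generator have reach at least $\tau$. Suppose the solver is stationary, meaning that $\ip{w-\P(w)}u\le0$ for all tangent directions $u$ at $\P(w)$. By~\cite[Theorem 4.18]{federer}, a secant of length $d$ lies within $d^2/(2\tau)$ of the tangent cone at its starting point. For $d<\tau$, its angle to that cone is at most $\arcsin(d/(2\tau))\le d/\tau$. Hence every signal has a $\tau$-basin.

Without noise, superposition alone supplies starting points for iteration \eqref{eq:pgd}. The next result needs only a local form of the S-REC of~\cite{bora}. Unlike the theorem in~\cite{shah}, it allows the S-REC constant to be arbitrarily small compared with $\|A\|^2$.

\begin{theorem}\label{thm:clean}
Let $x_1,\dots,x_J$ have $\tau$-basins for a $c$-projector. Let $A\in\R^{m\times n}$ satisfy $\|A\|\le1$ and, for some $\gamma\in(0,1]$ and all $j$,
\[
\|A(x-x_j)\|^2\ge\gamma\|x-x_j\|^2\qquad(x\in\S,\ \|x-x_j\|<\tau).
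\]
Put $q=\tau\sqrt\gamma/(8(1+c))$. From the $Jm+n$ noiseless measurements $y_j=Ax_j$ and $y_0=\sum_jq^{j-1}x_j$, all signals can be recovered to any accuracy $\eps\le q^J$. This takes $O(\gamma^{-1}\log(1/\eps))$ steps of \eqref{eq:pgd} per signal, with $\eta=1$.
\end{theorem}
\begin{proof}
Suppose $\|w-x_j\|\le4q$, and put $\hx=\P(w)$ and $d=\|\hx-x_j\|$. Lemma~\ref{lem:proj}, with $\beta=\|w-x_j\|$, gives $d\le\tau\sqrt\gamma/2$, and then $(1-\gamma/8)d\le\|w-x_j\|$. The next input $w'=\hx+A^T(y_j-A\hx)$ satisfies
\[
\|w'-x_j\|^2\le d^2-\|A(\hx-x_j)\|^2\le(1-\gamma)d^2 .
\]
Thus $\|w'-x_j\|\le(1-3\gamma/8)\|w-x_j\|$, and the iteration converges at the stated rate.

Decode the signals in order, starting signal $j$ from
\[
w=q^{1-j}\Big(y_0-\sum_{i<j}q^{i-1}\hx_i\Big).
\]
If the earlier errors are at most $\eps$, then $\|w-x_j\|\le2q+2\eps q^{1-J}\le4q$.
\end{proof}

For a broad class of networks the projector can be built explicitly, so no oracle remains.

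\begin{corollary}\label{cor}
Let $G$ be a leaky-ReLU network of depth $\ell$ that maps $[-1,1]^k$ into the unit ball of $\R^n$. Let its slopes be positive and its weights be arbitrary matrices of full column rank. Let $E$ be its layerwise inverse: undo each activation, subtract the bias, apply the pseudoinverse, and finally clip to the cube. Let $\Lambda\ge2$ bound the Lipschitz constants of $G$ and $E$.

For uniformly random codes $z_1,\dots,z_J$, with probability at least $0.9$, the signals $G(z_j)$ can be recovered to any accuracy $\eps$ from $Jk+n$ noiseless linear measurements. The numbers of arithmetic operations and convex quadratic programs used are polynomial in $n,\ell,J,\log\Lambda$ and $\log(1/\eps)$.
\end{corollary}
\begin{proof}
Since $E(G(z))=z$, every $x\in\S$ satisfies $\|w-G(E(w))\|\le(1+\Lambda^2)\|w-x\|$. Define $\P(w)$ by minimizing $\|w-G(z)\|^2$ over a closed activation polytope containing $E(w)$. This is a convex quadratic program, and $\P$ is a $(1+\Lambda^2)$-projector.

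There are at most $N=n\ell$ neurons, so the activation polytopes are cut out of the cube by at most $N2^N$ hyperplanes. A uniform code is within $\rho$ of a given hyperplane with probability at most $\rho\sqrt k$. Take $\rho=(50JN2^N\sqrt k)^{-1}$. With probability at least $0.98$, none of these hyperplanes meets the ball of radius $\rho$ around any $z_j$. Each polytope that meets such a ball then contains its whole intersection with the cube.

Put $\tau=\rho/\Lambda$. If $\|G(z)-G(z_j)\|<\tau$, then $\|z-z_j\|<\rho$. Hence $G(z_j)$ has a $\tau$-basin, and its secants shorter than $\tau$ lie in a fixed $k$-dimensional subspace.

Let $A=\Gamma/\|\Gamma\|$, where $\Gamma$ is a standard Gaussian $k\times n$ matrix. On each of these subspaces, the least singular value of $\Gamma$ is below $t/\sqrt k$ with probability $O(t)$~\cite{edelman}. Also $\|\Gamma\|=O(\sqrt n)$ with probability at least $0.99$. So, with total probability at least $0.9$, Theorem~\ref{thm:clean} applies with $\gamma^{-1}=O(J^2kn)$ and $\log(1/q)=O(n\ell+\log(J\Lambda))$. Run it to accuracy $\min(\eps,q^J)$.
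\end{proof}

With $J=n$, this uses $k+1$ measurements per signal, one more than the number of degrees of freedom. The shared measurements need polynomially many bits of precision, so the scheme is very sensitive to noise. Theorem~\ref{thm:low} shows that black-box methods cannot avoid such sensitivity: recovering a whole batch from $m$ measurements per signal requires $\log(1+\mathrm{SNR})\ge\Psi(1)n/((1+\eps)m)$.

\end{document}
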